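# Relaxation Time of the Uniform-Mixture Sampler for Bayesian Bridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian bridge posterior with exponent $\alpha\in(0,1]$ can be sampled by writing the prior as a scale mixture of uniforms or of normals. We ask how many iterations the uniform representation costs when, as in Mallick and Yi (2018), the prior is scaled by the error standard deviation. Suppose the tuning parameter has a gamma prior and $p/n^{\alpha/2}\to\infty$. We show that the relaxation time is at least $(1-o(1))p^2/(4n)$ for every standardized design and every response with a proper posterior. For well-conditioned designs with $p=o(n)$, and with the gamma prior truncated at $o(n^{\alpha/2})$, we find the exact asymptotics on both sides of $p=\sqrt n$. The relaxation time tends to $1$ if $p\ll\sqrt n$. Under a signal-strength condition, it is asymptotic to $p^2/(2n)$ if $p\gg\sqrt n$. In the same setting the normal-mixture sampler has relaxation time tending to $1$ throughout $p=o(n)$, and so does the uniform-mixture sampler after one change to its variance update. The posterior need not be log-concave.

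**Keywords:** Bayesian Bridge; Convergence Complexity; Gibbs Sampler; Maximal Correlation; Scale Mixture of Uniforms

## 1 Introduction

We work with the linear model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $y\ne0$ is centered and each of the $p$ columns of $X$ has squared norm at most $n$. Bridge regression (Frank and Friedman, 1993) penalizes least squares by $\lambda\sum_j|\beta_j|^\alpha$. We fix $\alpha\in(0,1]$ throughout. Mallick and Yi (2018) adopt the conditional prior
$$\pi(\beta\mid\sigma^2,\lambda)\propto\prod_{j=1}^p\exp\{-\lambda|\beta_j/\sigma|^\alpha\},\qquad \pi(\sigma^2)\propto1/\sigma^2, \tag{1}$$
and derive a Gibbs sampler from its representation as a scale mixture of uniforms (SMU). For $\alpha=1$ this construction appears in Mallick and Yi (2014).

The attraction of the SMU representation is that its latent variables are shifted exponentials. A scale mixture of normals (SMN) requires tilted stable variables (Polson et al., 2014). Both representations give the same posterior, so the simpler one appears to be free. Under (1), however, $\sigma$ sits in the endpoints of $p$ uniform distributions. Does this change the number of iterations required, and if so, by how much?

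Convergence theory for shrinkage samplers has concentrated on normal mixtures. Khare and Hobert (2013) and Nishimura and Suchard (2019) prove geometric or uniform ergodicity. Lee and Zhang (2024) and Cui and Qin (2025) give quantitative bounds for Bayesian lasso models. For a conjugate normal prior, Rajaratnam and Sparks (2015) find the exact rate $p/(n+p-2)$, which deteriorates only when $p$ exceeds $n$. We know of no convergence rate for the SMU sampler.

The mechanism that we study has been seen in simpler models. Papaspiliopoulos et al. (2007, Example 3.3) show that uniform latent variables with a parameter-dependent endpoint slow a two-block sampler for a scalar parameter. Neal (2003) discusses the random-walk behavior caused by many slice variables. These arguments give lower bounds or heuristics in fixed models. Here we need a lower bound that is uniform over designs and responses, and a matching upper bound for a non-reversible chain whose target has growing dimension and is not log-concave when $\alpha<1$.

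Our contribution has three parts. First, with a gamma prior on $\lambda$ and $p\gg n^{\alpha/2}$, the relaxation time is at least $(1-o(1))p^2/(4n)$ for all data with a proper posterior, however well the coefficients are sampled. Second, for well-conditioned designs with $p=o(n)$, $\lambda=o(n^{\alpha/2})$ and a fitted penalty of order $o(n)$, the relaxation time is governed by one number, the posterior mean of the penalty divided by $\sqrt n$. This yields the threshold $p\asymp\sqrt n$ and the constant in $p^2/(2n)$ under a signal-strength condition. Third, under the assumptions of the second part, the whole slowdown is due to the variance update and can be removed.

Sections 2 and 3 describe the model and the sampler. Section 4 states the main results, Section 5 treats modified samplers, and Section 6 concludes. The longer proofs are in Appendices A–E.

## 2 The Model

### 2.1 Hierarchical Representation

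The SMU form of (1) is
$$\beta_j\mid u_j,\sigma\sim\text{Uniform}(-\sigma u_j^{1/\alpha},\sigma u_j^{1/\alpha}),\qquad u_j\mid\lambda\sim\text{Gamma}(1+1/\alpha,\lambda),$$
independently over $j$. The prior $\nu$ of $\lambda$ is a point mass, a $\text{Gamma}(a,b)$ distribution with fixed $a,b>0$, or that gamma distribution truncated to $(0,\Lambda]$. Write
$$s=\log\sigma,\quad \phi=\beta/\sigma,\quad S=\sum_j|\phi_j|^\alpha,\quad r=\|y-X\beta\|^2/\sigma^2,$$
and put $\omega=(\lambda,u)$, $N=n+p-1$ and $k=a+p/\alpha$. With the intercept integrated out, the posterior is
$$\pi(d\beta,ds,d\omega)\propto e^{-Ns-r/2}\,\lambda^{p+p/\alpha}\prod_j e^{-\lambda u_j}1\{u_j>|\phi_j|^\alpha\}\,d\beta\,ds\,du\,\nu(d\lambda).$$
We assume that it is proper, as it is whenever $y$ is outside the column space of $X$. Expectations refer to $\pi$ unless stated otherwise. The constants $C$ depend only on $\alpha,a,b$ and, when (A2) below is assumed, on $\ell,L$.

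### 2.2 The Marginal Penalty

Integrating out $\omega$ gives $\pi(\beta,s)\propto\exp\{-Ns-r/2-G(S)\}$, where $e^{-G(S)}=\int\lambda^{p/\alpha}e^{-\lambda S}\nu(d\lambda)$. Define
$$\psi=\psi(S)=\alpha SG'(S)=\alpha S\,E(\lambda\mid S).$$
For fixed $\lambda$ we have $\psi=\alpha\lambda S$. Under the gamma priors,
$$\psi=\frac{\alpha S}{b+S}\,E\{\Gamma_k\mid\Gamma_k\le\Lambda(b+S)\}\le\alpha k=p+\alpha a, \tag{2}$$
where $\Gamma_k\sim\text{Gamma}(k,1)$, and $\Lambda=\infty$ if there is no truncation. For fixed $\lambda$, set $\Lambda=\lambda$. In all cases $\psi$ is increasing and $G$ is concave, so
$$0\le\psi'(S)\le\psi(S)/S\le\alpha\Lambda. \tag{3}$$

## 3 MCMC Sampling

### 3.1 Full Conditional Distributions

One iteration has three steps.

1. Draw $\lambda$ given $(\beta,\sigma)$. Then draw $u_j=|\phi_j|^\alpha+\text{Exp}(\lambda)$ independently over $j$.
2. Draw $\beta$ from the Gaussian likelihood restricted to the box $|\beta_j|<\sigma u_j^{1/\alpha}$.
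3. Draw $\sigma^2$ from $\text{Inverse Gamma}(N/2,\|y-X\beta\|^2/2)$ restricted to $s>m$, where $m=\max_j\log(|\beta_j|u_j^{-1/\alpha})$.

Under the gamma prior, $\lambda$ in Step 1 is $\text{Gamma}(k,b+S)$. Equation (8) of Mallick and Yi (2018) has shape $k+p$ and omits $\sigma$ from the rate. That is not the conditional distribution under (1), and we analyze the corrected update.

### 3.2 The Variance Update

For given $\beta$, put $V(z)=G(e^{-\alpha z}\sum_j|\beta_j|^\alpha)$. Then $V(s)=G(S)$ and $V'(s)=-\psi$.

**Proposition 1.** *Under $\pi$, the variable $\xi=V(m)-V(s)$ is standard exponential and independent of $(\beta,s)$.*

**Proof.** Let $z\le s$. Given $(\beta,s,\lambda)$, the event $m\le z$ has probability $\exp\{-\lambda S(e^{\alpha(s-z)}-1)\}$. Averaging over $\lambda$ gives $\exp\{V(s)-V(z)\}$. Finally, $V$ is continuous and strictly decreasing. ∎

The lower bound $m$ therefore lies about $1/\psi$ below the current value of $s$. Under the gamma prior with $S\gg b$, this distance is about $1/p$.

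### 3.3 Measures of Efficiency

Let $P$ be the transition operator, and let $\|P\|$ be its norm on the centered functions in $L^2(\pi)$. Let $f_K$ be the value of $f$ at iteration $K$ of the stationary chain. The relaxation time is
$$\tau=\sup_f\ \liminf_{z\uparrow1}\sum_{K\ge0}z^K\operatorname{Corr}(f_0,f_K),$$
where $f$ ranges over the non-constant functions in $L^2(\pi)$. For a reversible chain this is the inverse spectral gap. If $\|P\|<1$, then $2\tau-1$ is the largest integrated autocorrelation time, and $\tau$ is the supremum of $\langle f,(I-P)^{-1}f\rangle$ over centered unit vectors $f$.

The warm-start mixing time $t_{\rm mix}$ is the least $K$ such that $\|\pi_0P^K-\pi\|_{TV}\le1/4$ for every initial distribution $\pi_0\le2\pi$.

## 4 Mixing Under the Bayesian Bridge Model

### 4.1 Arbitrary Designs

The first result makes no assumption on the rank of $X$, on sparsity, or on how $y$ was generated.

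**Theorem 1.** *Let $p\ge4$, and define*
$$\delta=\begin{cases}p^{-1}\{1+C(n^{\alpha/2}/p)^{2/(2+\alpha)}\}&\text{for the untruncated gamma prior with }p\ge n^{\alpha/2},\\ Cp^{-1}(1+n^{\alpha/2}/\lambda)&\text{for fixed }\lambda.\end{cases}$$
*For every $X$ and $y$ with a proper posterior, the stationary chain satisfies $E(s_K-s_0)^2\le4K\delta^2$ for all $K$. Moreover,*
$$\tau\ge\frac1{4n\delta^2},\qquad t_{\rm mix}\ge\frac{2^{-14}}{n\delta^2}.$$
*The same bounds hold if Steps 1 and 2 are replaced by any $\pi$-invariant update that leaves $\sigma$ unchanged.*

**Proof.** See Appendix A.

Under the gamma prior, $\delta\sim1/p$ when $p\gg n^{\alpha/2}$. The last sentence of the theorem covers implementations that replace Step 2 by an inner Gibbs sweep. It also shows that no improvement to Steps 1 and 2 at fixed $\sigma$ can remove the slowdown.

### 4.2 Well-Conditioned Designs

Let $\hat\beta$ be the least squares estimate, and put
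$$\hat\sigma^2=\|y-X\hat\beta\|^2/n,\qquad \hat S=\sum_j|\hat\beta_j/\hat\sigma|^\alpha,\qquad \kappa=n^{\alpha/2}\hat S/p.$$
We consider deterministic sequences of data sets as $n\to\infty$, under the following assumptions.

**(A1)** $p=o(n)$.

**(A2)** The eigenvalues of $X'X/n$ lie in a fixed interval $[\ell,L]\subset(0,\infty)$, and $\hat\sigma>0$.

**(A3)** Either $\lambda=\Lambda$ is fixed or $\lambda$ has the gamma prior truncated to $(0,\Lambda]$. In both cases $\eta=\Lambda n^{-\alpha/2}\to0$.

**(A4)** If $\lambda$ is fixed, then $\lambda\hat S=o(n)$.

The first two are the dimension and design conditions in the consistency theorem of Mallick and Yi (2018). Assumption (A3) keeps the prior scale $\lambda^{-1/\alpha}$ above the sampling error $n^{-1/2}$. Nishimura and Suchard (2019) also bound the global scale from below.

The $p$ latent variables do no harm while $\sigma$ is held fixed.

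**Proposition 2.** *Let $\rho$ be the supremum over $s$ of the maximal correlation between $\beta$ and $\omega$ given $s$. Under (A2) and (A3), $\rho^2\le C\eta$ for all large $n$, uniformly in $y$ and $p$.*

**Proof.** See Appendix B.

By Liu et al. (1994), Steps 1 and 2 alone therefore converge at rate at most $C\eta$. The complete sampler behaves differently.

**Theorem 2.** *Assume (A1)–(A4), and put $c=\alpha E(\lambda S)/\sqrt{2n}$. Then*
$$(1-o(1))(1+c^2)\le\tau\le(1+o(1))(1+\sqrt c+4c+c^2),$$
$$\|P\|^2\le1-\frac{1-o(1)}{1+3c+c^2}.$$
*In particular, $\tau\to1$ if and only if $c\to0$, and $\tau\sim c^2$ if $c\to\infty$. Furthermore,*
$$\sqrt{2n}\,c=(1+o(1))\psi(\hat S)+O(\eta p)+o(\sqrt n). \tag{4}$$

**Proof.** See Appendix C.

**Corollary 1.** *Assume (A1)–(A4).*

*(i) Under the truncated gamma prior, $\tau\to1$ if $p=o(\sqrt n)$. If $p/\sqrt n\to\infty$ and $\Lambda\hat S/p\to\infty$, then*
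$$\tau\sim\frac{p^2}{2n}.$$

*(ii) For fixed $\lambda$, if $\kappa\to\infty$ and $\lambda\hat S/\sqrt n\to\infty$, then $\tau\sim(\alpha\lambda\hat S)^2/(2n)$.*

The quantity $\kappa$ is the average of $|\sqrt n\hat\beta_j/\hat\sigma|^\alpha$. It diverges if the number of ratios $|\hat\beta_j|/\hat\sigma$ above a fixed positive level is much larger than $pn^{-\alpha/2}$, so sparse signals are allowed. In that case any $\Lambda$ with $n^{\alpha/2}/\kappa\ll\Lambda\ll n^{\alpha/2}$ meets the conditions on $\Lambda$ in (i). For the mixing time, the truncation can be dropped.

**Corollary 2.** *Assume (A1), (A2), $\hat S\ge1$ and $\kappa\to\infty$. Under the untruncated gamma prior, $t_{\rm mix}\asymp1+p^2/n$.*

**Proof.** Both corollaries are proved in Appendix D.

## 5 Extensions

### 5.1 Two Faster Samplers

The *collapsed sampler* keeps Steps 1 and 2. In Step 3 it draws $s$ from
$$\pi(s\mid\beta)\propto\exp\{-Ns-r/2-G(S)\}.$$
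This univariate density is log-concave, because the derivative of its logarithm, $-N+r+\psi$, decreases in $s$. The move is valid for the chain of $(\beta,\sigma)$, since $\omega$ is redrawn immediately afterwards. Collapsing is a standard device (Liu et al., 1994), and Polson et al. (2014) use it for the global scale.

The *SMN sampler* uses the representation $\phi_j\mid v_j\sim N(0,v_j)$ of West (1987). It updates $(\lambda,v)$, $\beta$ and $\sigma^2$ in turn, drawing $\lambda$ as in Step 1. This is the normal-mixture sampler of Polson et al. (2014), adapted to (1).

**Theorem 3.** *Under (A1)–(A4), both samplers satisfy $\|P\|\to0$ and $\tau\to1$. Under the assumptions of Corollary 2, the SMN sampler with the untruncated gamma prior has $t_{\rm mix}=1$ for all large $n$.*

**Proof.** See Appendix E.

### 5.2 General Models

In Section 7.1 of Mallick and Yi (2018), a general likelihood is replaced by a Gaussian approximation and the prior contains no $\sigma$. The proof of Proposition 2 applies without change. If the precision matrix divided by $n$ has eigenvalues in $[\ell,L]$ and (A3) holds, that sampler converges at rate at most $C\eta$, whatever the dimension. Here too we use the corrected update for $\lambda$.

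## 6 Conclusion and Discussion

Combining uniform mixing with a prior scaled by $\sigma$ has a computational price. With a gamma prior on $\lambda$ and $p\gg n^{\alpha/2}$, the chain moves $\log\sigma$ in steps of order at most $1/p$, while the posterior of $\log\sigma$ has width at least of order $n^{-1/2}$. Under the assumptions of Corollary 1, this is the only bottleneck to first order. In the examples of Mallick and Yi (2018), $p^2/(2n)$ is at most $20$, so one would not expect runs of $10{,}000$ iterations to reveal it. For larger problems we recommend the collapsed variance update, which retains the exponential latent variables.

Our upper bounds count iterations with exact conditional draws, and they require $p=o(n)$ and a well-conditioned design. For $p\ge n$ we have only the lower bound. When $p\asymp\sqrt n$, Theorem 2 bounds $\tau$ but does not identify its limit. We make no claim about cold starts.

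## Appendix A: Proof of Theorem 1

Norms of random variables are taken in $L^2(\pi)$. Put $E_3=E(\cdot\mid\beta,\omega)$ and $T=I-E_3$.

**Step 1: $S$ is not small.** Given $(s,\lambda)$ and the other coordinates of $\phi$, the density of $|\phi_j|$ is proportional to
$$\cosh(wx)\exp(-\|X_j\|^2x^2/2-\lambda x^\alpha),\qquad x>0,$$
for some $w$. By likelihood ratio ordering, it stochastically dominates the density proportional to $\exp(-nx^2/2-\lambda x^\alpha)$. Generating the coordinates in turn, we see that $S$ dominates $\sum_jx_j^\alpha$, where the $x_j$ are independent draws from the latter density.

The variable $\tilde x=(\lambda+n^{\alpha/2})^{1/\alpha}x_1$ has density at most $e^{3/2}$, so $E\tilde x^{-1/2}\le C$. For $p\ge4$, the arithmetic–geometric mean inequality and Jensen's inequality give
$$E(S^{-2}\mid s,\lambda)\le\frac{(\lambda+n^{\alpha/2})^2}{p^2}\{E\tilde x^{-2\alpha/p}\}^p\le\frac{C(\lambda+n^{\alpha/2})^2}{p^2}. \tag{5}$$

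Integration by parts gives $\alpha\lambda Ex_1^\alpha=1-nEx_1^2\ge1-Cn\lambda^{-2/\alpha}$. Under the gamma prior, therefore,
$$\frac{d}{d\lambda}\log\pi(\lambda\mid s)=\frac{k-1}\lambda-b-E(S\mid s,\lambda)\le\frac a\lambda-b+Cnp\,\lambda^{-1-2/\alpha}.$$
This is at most $-b/2$ for $\lambda\ge\lambda_0=C(np)^{\alpha/(2+\alpha)}$. Hence $\lambda$ is dominated by $\lambda_0+\text{Exp}(b/2)$. For $p\ge n^{\alpha/2}$, (5) now yields
$$\|S^{-1}\|\le C(n^{\alpha/2}/p)^{2/(2+\alpha)}.$$

**Step 2: the variance move is short.** Under the gamma prior, Proposition 1 and (2) give
$$\frac{\xi}{\alpha k}\le s-m\le\frac{\xi(1+b/S)}{\alpha k}.$$
Thus $\|s-m-1/(\alpha k)\|\le(1+\sqrt2\,b\|S^{-1}\|)/p\le\delta$. For fixed $\lambda$, we have $0\le s-m\le\xi/(\alpha\lambda S)$, and (5) gives $\|s-m\|\le\delta$. Since $m$ is a function of $(\beta,\omega)$, every 1-Lipschitz function $f$ of $s$ satisfies $\|Tf\|\le\delta$.

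**Step 3: the posterior of $s$ is spread out.** Introduce the normal mixing variances $v$. Integrating out $\phi$ shows that
$$e^{-2s}\,y'\{I+X\operatorname{diag}(v)X'\}^{-1}y$$
is $\chi^2_{n-1}$ and independent of $v$. So $s$ is the sum of $-\frac12\log\chi^2_{n-1}$ and an independent variable. The trigamma function is at least $1/x$, which gives $\operatorname{Var}s\ge1/(2n)$. By Stirling's lower bound, the density of $s$ is at most $\sqrt n$.

**Step 4: conclusion.** Write $P=P_0E_3$, where $P_0$ is $\pi$-invariant and leaves $s$ unchanged. Let $f$ be $s$ clipped to a bounded interval and then centered. Both $P_0$ and its adjoint fix $f$. For every $g$,
$$\langle f,(I-P)g\rangle=\langle Tf,Tg\rangle,\qquad\|Tg\|^2\le\|g\|^2-\|Pg\|^2. \tag{6}$$
Put $d_K=\langle f,f-P^Kf\rangle$. Apply (6) to $g=P^if$ and sum over $0\le i<K$. This gives
$$d_K\le\delta\sqrt K\,(\|f\|^2-\|P^Kf\|^2)^{1/2}\le\delta\sqrt{2Kd_K}.$$
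Hence $E(f_K-f_0)^2=2d_K\le4K\delta^2$. Fatou's lemma removes the clipping.

Next let $g=(I-zP)^{-1}f$ with $0<z<1$. By (6),
$$\|f\|^2=(1-z)\langle f,g\rangle+z\langle Tf,Tg\rangle,\qquad \langle f,g\rangle\ge(1-z)\|g\|^2+\tfrac z2\|Tg\|^2.$$
Cauchy–Schwarz gives $\|f\|^4\le\{(1-z)\|f\|^2+2z\delta^2\}\langle f,g\rangle$. Let $z\uparrow1$ and then remove the clipping. We obtain $\tau\ge\operatorname{Var}(s)/(2\delta^2)\ge1/(4n\delta^2)$.

Finally, start from $\pi$ conditioned on $s$ being below its median. For any $x>0$, the probability of being above the median at time $K$ is at most $2(x\sqrt n+4K\delta^2/x^2)$. With $x=1/(16\sqrt n)$, this is less than $1/4$ when $K<2^{-14}/(n\delta^2)$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Tools

If $Y_1,Y_2$ have maximal correlation $\varrho$, put $\Theta(Y_1,Y_2)=\varrho^2/(1-\varrho^2)$. This quantity is symmetric in $Y_1$ and $Y_2$. It is the least constant such that
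$$\operatorname{Var}E(F\mid Y_1)\le\Theta\,E\operatorname{Var}(F\mid Y_1)$$
for all bounded functions $F$ of $Y_2$. Equivalently, $\operatorname{Var}F\le(1+\Theta)E\operatorname{Var}(F\mid Y_1)$. We use three standard results.

- **Tensorization** (Witsenhausen, 1975). If the pairs $(Y_{1j},Y_{2j})$ are independent, the maximal correlation of the two vectors is the largest of the coordinatewise maximal correlations.
- **Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). For a density $e^{-W}$ on a convex set with $\nabla^2W\succ0$, we have $\operatorname{Var}g\le E\{(\nabla g)'(\nabla^2W)^{-1}\nabla g\}$.
- **Hardy's inequality.** Let $Z$ have density $f_Z$, and fix $z_0$. Let $M(z)$ be the probability of the half-line that starts at $z$ and points away from $z_0$. Then $E\{g(Z)-g(z_0)\}^2\le4\int g'^2M^2/f_Z$.

**Lemma 1.** *Let $V$ have a positive continuous density $f_V$ on $(v_0,\infty)$, with $v_0$ finite. Let $\xi$ be an independent standard exponential variable, and let $q$ be the density of $V+\xi$.*

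*(i) For bounded $F$, the function $g(v)=EF(v+\xi)$ satisfies $g'=g-F$ almost everywhere, and*
$$E\operatorname{Var}\{F(V+\xi)\mid V\}=\int g'^2q.$$

*(ii) Put $M(v)=\min\{\Pr(V\le v),\Pr(V>v)\}$. If $M\le Hf_V$, then $\Theta(V,V+\xi)\le4H(1+H)$.*

**Proof.** Differentiating $g(v)=e^v\int_v^\infty F(x)e^{-x}dx$ gives $g'=g-F$. Applying the same formula to $F^2$, we find that $w(v)=\operatorname{Var}F(v+\xi)$ satisfies $w'=w-g'^2$. As $w$ is bounded, $w(v)=\int_v^\infty e^{v-x}g'(x)^2dx$. Integration against $f_V$ proves (i).

For (ii), we have $q'=f_V-q$ and $M'\le f_V$. Therefore $d=q-M/(1+H)$ satisfies
$$d'\ge Hf_V/(1+H)-q\ge-d.$$
Since $d(v_0)=0$, it follows that $d\ge0$. Hardy's inequality at the median gives
$$\operatorname{Var}g(V)\le4H\int g'^2M\le4H(1+H)\int g'^2q.\qquad∎$$

**Lemma 2.** *Let $x$ have density proportional to $\exp\{-(x-\mu)^2/2-\vartheta|x|^\alpha\}$, where $0<\vartheta\le1$. Uniformly in $\mu\in\mathbb R$,*
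$$E(x-\mu)^2\le1+C\vartheta,\qquad E(x-\mu)^4\le C,\qquad\Theta(x,\vartheta|x|^\alpha+\xi)\le C\vartheta.$$

**Proof.** Since $\big||x|^\alpha-|\mu|^\alpha\big|\le1+|x-\mu|$, comparison with $N(\mu,1)$ gives both moment bounds.

Take $\mu\ge0$ by symmetry. Up to normalization, the density $f$ of $|x|$ lies between $w$ and $2w$, where $w(t)=\exp\{-(t-\mu)^2/2-\vartheta t^\alpha\}$. If $t\ge\mu+1$, then $w(t+z)\le e^{-z}w(t)$ for $z>0$. If $t\le\mu+1$, then $w(t-z)\le e^{z+z^\alpha-z^2/2}w(t)$ for $0<z<t$. In either case, one of the two tail probabilities of $|x|$ at $t$ is at most $C\min(t,1)f(t)$.

Thus $V=\vartheta|x|^\alpha$ satisfies Lemma 1(ii) with
$$H=\sup_{t>0}C\vartheta\alpha t^{\alpha-1}\min(t,1)\le C\vartheta.\qquad∎$$

### B.2 The Posterior at Fixed Variance

Put $A=X'X$, $\mu=\hat\beta e^{-s}$ and $Q=(\phi-\mu)'A(\phi-\mu)$. Along with Proposition 2, we prove that, uniformly in $s$ and $y$,
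$$\begin{gathered}E(Q\mid s)+\operatorname{Var}(Q\mid s)\le Cp,\qquad\operatorname{Var}(S\mid s)\le Cpn^{-\alpha},\\ E\Big(\big|S-\textstyle\sum_j|\mu_j|^\alpha\big|\ \Big|\ s\Big)\le Cpn^{-\alpha/2}.\end{gathered} \tag{7}$$

**Fixed $\lambda$.** Condition on $(s,\lambda)$, so that $\phi$ has density proportional to $e^{-Q/2-\lambda S}$. We have
$$\Big|S-\sum_j|\mu_j|^\alpha\Big|\le\sum_j|\phi_j-\mu_j|^\alpha\le n^{-\alpha/2}(p+Q/\ell).$$
Under $N(\mu,A^{-1})$, the variable $Q$ is $\chi_p^2$. Comparing with this distribution gives $Ee^{Q/8}\le e^{Cp}$ for small $\eta$. Jensen's inequality then gives both mean bounds in (7).

We next use the Gaussian decoupling of Bauerschmidt and Bodineau (2019). Put $B=nLI-A$, and let $Z\mid\phi,u\sim N(B^{1/2}\phi,I)$. Given $Z$, the pairs $(\phi_j,u_j)$ are independent. Each $\sqrt{nL}\,\phi_j$ has a distribution of the form in Lemma 2, with $\vartheta\le C\eta$. For large $n$,
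$$\|B^{1/2}\operatorname{Cov}(\phi\mid Z)B^{1/2}\|\le(1+C\eta)(1-\ell/L)\le\gamma:=1-\ell/(2L).$$
The negative log-density of $Z$ has Hessian $I-B^{1/2}\operatorname{Cov}(\phi\mid Z)B^{1/2}\succeq(1-\gamma)I$. For a function $f$ of $\phi$, we have $\nabla E(f\mid Z)=B^{1/2}\operatorname{Cov}(\phi,f\mid Z)$, whose squared norm is at most $\gamma\operatorname{Var}(f\mid Z)$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}f\le(2L/\ell)\,E\operatorname{Var}(f\mid Z). \tag{8}$$

Let $f=E\{F(u)\mid\phi\}$. Lemma 2 and tensorization give $E\operatorname{Var}(f\mid Z)\le C\eta\,E\operatorname{Var}(F\mid\phi)$. By (8), $\Theta(\phi,u)\le C\eta$.

Lemma 2 also gives $\operatorname{Var}(S\mid Z)\le Cpn^{-\alpha}$. To treat $Q$, write $\phi=\bar\phi+\zeta$ with $\bar\phi=E(\phi\mid Z)$. Given $Z$, the $\zeta_j$ are independent and centered, with second moments $O(n^{-1})$ and fourth moments $O(n^{-2})$. Expanding the quadratic form,
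$$\operatorname{Var}(Q\mid Z)\le Cn^{-1}\|A(\bar\phi-\mu)\|^2+Cn^{-2}\|A\|_F^2\le CE(Q\mid Z)+Cp.$$
Now (8) gives both variance bounds in (7).

**Random $\lambda$.** Condition only on $s$. On $(0,\Lambda)$, the negative log-density of $\lambda$ has second derivative $(k-1)/\lambda^2-\operatorname{Var}(S\mid\lambda)$. Here $k-1\ge\min(a,1)p$, while $\lambda^2\operatorname{Var}(S\mid\lambda)\le C\eta^2p$. For a function $f$ of $\phi$, we also have $\frac{d}{d\lambda}E(f\mid\lambda)=-\operatorname{Cov}(f,S\mid\lambda)$. The Brascamp–Lieb inequality gives
$$\operatorname{Var}f\le(1+C\eta^2)E\operatorname{Var}(f\mid\lambda)\le(1+C\eta)E\operatorname{Var}(f\mid\lambda,u).$$
The first inequality extends the variance bounds in (7), and the mean bounds extend by averaging over $\lambda$. The second inequality proves $\rho^2\le C\eta$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Reduction to the Variance Update

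Let $E_1$, $E_2$ and $\Pi$ be conditional expectation given $(\beta,s)$, $(\omega,s)$ and $s$, respectively.

**Lemma 3.** *Let $E_3$ be conditional expectation given a variable $Y$. Put $P=E_1E_2E_3$, $\Theta=\Theta(s,Y)$ and $\theta=1+\Theta$. If $\rho\le1/4$ and $\Theta<\infty$, then*
$$\|P\|^2\le1-\frac{1-\rho^2}{\theta},\qquad(1-C\rho)\theta\le\tau\le(1+C\rho)\theta+\tfrac12\sqrt\Theta.$$

**Proof.** Put $R=E_1E_2-\Pi$. Then $\|R\|\le\rho$ and $R\Pi=\Pi R=0$. For centered $f$, put $h=E_3f$. We have
$$\|Pf\|^2\le\|\Pi h\|^2+\rho^2(\|h\|^2-\|\Pi h\|^2),\qquad\|\Pi h\|^2\le(1-1/\theta)\|h\|^2.$$
This proves the norm bound.

Let $\|f\|=1$ and $g=(I-P)^{-1}f$. Use the subscripts $1$ and $2$ for components under $\Pi$ and $I-\Pi$. Put $T=I-E_3$ and $d=\|Tg_1\|$, so that $\|g_1\|\le\sqrt\theta\,d$. The equation $(I-P)g=f$ reads
$$f_1=\Pi Tg,\qquad f_2=g_2-R(E_3g_2-Tg_1).$$
Consequently,
$$\langle f_1,g_1\rangle=d^2+\langle g_2,Tg_1\rangle,\qquad\|g_2-f_2\|\le\rho(\|g_2\|+d). \tag{9}$$

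Since $\langle Tg_1,g_1\rangle=d^2$, we have $\|\Pi Tg_1\|\ge d/\sqrt\theta$. Hence $|\langle g_2,Tg_1\rangle|\le d\sqrt{1-1/\theta}\,\|g_2\|$. By (9),
$$d\le\sqrt\theta\,\|f_1\|+\sqrt{1-1/\theta}\,\|g_2\|,\qquad\|g_2\|\le\|f_2\|+C\rho\sqrt\theta.$$
It follows that
$$\langle f,g\rangle\le\theta\|f_1\|^2+\sqrt\Theta\,\|f_1\|\|f_2\|+\|f_2\|^2+C\rho\theta,$$
which gives the upper bound on $\tau$.

For the lower bound, take $f=f_1$. Then (9) gives $\|g_2\|\le2\rho d$ and $\langle f,g\rangle\ge(1-2\rho)d^2$. Also $1=\langle Tf,Tg\rangle\le(1+2\rho)d\|Tf\|$. The supremum of $\|Tf\|^{-2}$ over such $f$ is $\theta$, which completes the proof. ∎

For the SMU sampler, $Y=(\beta,\omega)$. Step 3 depends only on $(\beta,m)$, so $\Theta=\Theta(s,(\beta,m))$. By Proposition 2 and Lemma 3, it remains to prove (4) and
$$(1-o(1))(1+c^2)\le1+\Theta\le(1+o(1))(1+3c+c^2). \tag{10}$$

### C.2 The Marginal Posterior of $s$

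Rescale $y$ so that $\hat\sigma=1$. Then $r=ne^{-2s}+Q$. Write $\pi(s)=e^{-U(s)}$, and put
$$t(s)=E(\psi\mid s),\qquad J(s)=\operatorname{Var}(r+\psi\mid s).$$
By (3) and (7),
$$t(s)=\psi(\hat Se^{-\alpha s})+O(\eta p),\qquad\operatorname{Var}(\psi\mid s)+\operatorname{Var}(r\mid s)+J(s)\le Cp. \tag{11}$$
The derivative of $\log\pi(\beta,s)$ in $s$ is $-N+r+\psi$. The Gaussian tails in $\beta$ justify differentiation under the integral, which gives
$$U'=N-E(r+\psi\mid s),\qquad U''=E(2r+\alpha S\psi'\mid s)-J,\qquad|t'|\le t+Cp.$$

By (2) or (A4), $\psi(\hat S)=o(n)$. By (3), $\psi(\hat Se^{-\alpha s})\le\psi(\hat S)(1+e^{-2s})$. Therefore each of
$$U'-n(1-e^{-2s}),\qquad U''-2ne^{-2s},\qquad t,\qquad t'$$
is $o(n)(1+e^{-2s})$, uniformly in $s$. In particular, $U'$ has a unique zero $\hat s$, and $\hat s=o(1)$. Put
$$x=s-\hat s,\qquad D(s)=n(1-e^{-2x}),\qquad\hat t=t(\hat s)=o(n).$$
On $s\le1$, integrate the estimates for $U''$ and $t'$ from $\hat s$. On $s\ge1$, use the estimates for $U'$ and $t$ directly. Uniformly on $\mathbb R$, we obtain
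$$U'=(1+o(1))D,\qquad t=\hat t+o(1)|D|. \tag{12}$$

Thus $U(s)-U(\hat s)=(1+o(1))\,n\{x+(e^{-2x}-1)/2\}$. Dominated convergence gives, for fixed $j$ and $C$,
$$\operatorname{Var}x\sim\frac1{2n},\qquad E\big(|x|^je^{C|x|}\big)=O(n^{-j/2}). \tag{13}$$
Since $|D|\le2n|x|e^{2|x|}$, we get $E\psi=\hat t+o(\sqrt n)$. Hence $c=\hat t/\sqrt{2n}+o(1)$. Together with (3) and (11), this proves (4).

For a weight $W\ge0$, let $\mathcal C(W)$ be the least constant such that
$$E\{g(s)-g(\hat s)\}^2\le\mathcal C(W)\,E(g'^2/W)$$
for all locally absolutely continuous $g$. The functional $\mathcal C$ is monotone and homogeneous. It is also subadditive. To see this, split $g'$ into the two parts $g'W_i/(W_1+W_2)$, and apply the triangle and Cauchy–Schwarz inequalities.

By (12), the integral of $|D|\pi$ over the half-line from $s$ away from $\hat s$ is at most $(1+o(1))\pi(s)$. Since $|D|$ increases away from $\hat s$, that half-line has probability at most $(1+o(1))\pi(s)/|D(s)|$. Hardy's inequality gives $\mathcal C(D^2)\le4+o(1)$.

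Next, Cauchy–Schwarz gives
$$\{g(s)-g(\hat s)\}^2\le|D(s)|\,\Big|\int_{\hat s}^sg'^2/D'\Big|.$$
By Fubini's theorem and the same tail estimate, $\mathcal C(D')\le1+o(1)$. Finally,
$$2n=D'+2D\le D'+\sqrt n+\frac{D^2}{\sqrt n},\qquad|D|\le\sqrt{2n}+\frac{D^2}{4\sqrt{2n}}.$$
Subadditivity now yields
$$\mathcal C(1)\le\frac{1+o(1)}{2n},\qquad\mathcal C(|D|)\le\frac{2+o(1)}{\sqrt{2n}},\qquad\mathcal C(D^2)\le4+o(1). \tag{14}$$

### C.3 The Upper Bound in (10)

For given $\beta$, let $h$ be the hazard rate at $s$ of the density proportional to $e^{-Ns-r/2}$. Since $(1-e^{-2z})/2\ge\max(0,z-z^2)$ for $z\ge0$,
$$\frac1h=\int_0^\infty e^{-Nz+r(1-e^{-2z})/2}dz\ge\int_0^\infty e^{-(N-r)_+z-Nz^2}dz\ge\frac1{(N-r)_++\sqrt{2N}}.$$
The last step is Jensen's inequality under the exponential distribution with rate $(N-r)_++\sqrt{2N}$.

Let $F(\beta,m)$ be bounded, and put $g=E(F\mid\beta,s)$ and $\bar g=E(F\mid s)$. Given $\beta$, Proposition 1 shows that Lemma 1 applies to $V(s)$ and $V(m)=V(s)+\xi$. The density $q$ in that lemma satisfies
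$$q(V(s))=\int_s^\infty e^{V(z)-V(s)}\pi(z\mid\beta)\,dz=\pi(s\mid\beta)/h.$$
Changing variables from $V(s)$ to $s$, we obtain
$$E\operatorname{Var}(F\mid s)=E\frac{(\partial_sg)^2}{\psi h}+E\operatorname{Var}(g\mid s). \tag{15}$$

We have $|\partial_sg|\le2\|F\|_\infty\psi$, so we may differentiate under the integral:
$$\bar g'=E(\partial_sg\mid s)+\operatorname{Cov}(g,r+\psi\mid s).$$
Put $W=E(\psi h\mid s)+J$. By Cauchy–Schwarz,
$$\bar g'^2\le W\Big[E\Big\{\frac{(\partial_sg)^2}{\psi h}\,\Big|\,s\Big\}+\operatorname{Var}(g\mid s)\Big].$$
Together with (15), this shows that $\Theta\le\mathcal C(W)$.

Now $N-r=t+U'+E(r\mid s)-r$. The hazard bound, (11) and (12) give
$$\begin{aligned}W&\le t\big(t+|U'|+\sqrt{2N}+C\sqrt p\big)+Cp\\&\le\hat t^{\,2}+(1+o(1))\,\hat t\,\big(|D|+\sqrt{2n}\big)+o(1)(n+D^2).\end{aligned}$$
By (14), $\Theta\le(1+o(1))(c^2+3c)+o(1)$, as required.

### C.4 The Lower Bound in (10)

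Take $F=V(m)-V(\hat s)$, which is a function of $(\beta,m)$. By Proposition 1,
$$F=\xi-\hat tx-\Delta,\qquad\Delta=\int_{\hat s}^s\{\psi(Se^{\alpha(s-z)})-\hat t\}\,dz.$$
By (3), $|\Delta|\le|x|e^{|x|}(|\psi-\hat t|+\hat t|x|)$. By (11) and (12), $E\{(\psi-\hat t)^2\mid s\}\le o(1)(n+D^2)$. Since $\hat t=o(n)$, (13) gives $E\Delta^2=o(1)$.

Consequently $E\operatorname{Var}(F\mid s)\le1+o(1)$, while the standard deviation of $E(F\mid s)$ is at least $(1-o(1))c-o(1)$. The definition of $\Theta$ extends to square-integrable $F$, and the lower bound in (10) follows. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Under the truncated gamma prior, (2) gives $c\le(p+\alpha a)/\sqrt{2n}$. This proves the first claim of (i).

Under the conditions of the second claim, $\hat S\gg p/\Lambda\gg pn^{-\alpha/2}\to\infty$ and $\Lambda(b+\hat S)/k\to\infty$. Thus (2) gives $\psi(\hat S)\sim p$, and (4) gives $c\sim p/\sqrt{2n}$.

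In (ii), $\eta p=\lambda\hat S/\kappa=o(\lambda\hat S)$, so (4) gives $c\sim\alpha\lambda\hat S/\sqrt{2n}$. Theorem 2 completes the proof. ∎

**Corollary 2.** The lower bound follows from Theorem 1 when $p\ge\sqrt n$, and from $t_{\rm mix}\ge1$ otherwise. For the upper bound, put $\Lambda=n^{\alpha/2}\kappa^{-1/4}$. We first show that
$$p\,\pi(\lambda>\Lambda)\to0. \tag{16}$$

Take $\hat\sigma=1$. In the coordinates $(s,\phi)$, the posterior has density proportional to $e^{-Q/2}$ with respect to a product of two probability measures. The first is the law of $\frac12\log(n/\chi^2_{n-1})$. The second is the prior of $\phi$, whose density is
$$\frac{b^a\,\Gamma(k)}{\Gamma(a)\{2\Gamma(1+1/\alpha)\}^p}\,(b+S)^{-k}.$$

The first measure gives probability at least $1/2$ to $s\ge0$. For such $s$, on the cube $\|\phi-\mu\|_\infty\le n^{-1/2}$ we have $Q\le Lp$ and $S\le2\hat S$. Since $\hat S\ge1$, the normalizing constant is at least
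$$e^{-Cp}n^{-p/2}(p/\hat S)^k\ge\kappa^{-Cp}.$$

Put $s_1=(\log\kappa)/(2\alpha)$ and $S_1=\frac12\sqrt\kappa\,pn^{-\alpha/2}$. By the chi-square lower tail bound, the first measure gives probability at most $\kappa^{-n/4}$ to $s>s_1$ for large $n$. If $s\le s_1$, then $\sum_j|\mu_j|^\alpha\ge2S_1$. If also $S\le S_1$, then $\sum_j|\phi_j-\mu_j|^\alpha\ge S_1$, and Hölder's inequality gives $Q\ge\ell p\kappa/4$. Hence
$$\pi(S\le S_1)\le\kappa^{Cp}\big(\kappa^{-n/4}+e^{-\ell p\kappa/8}\big).$$
Given $S>S_1$, the probability that $\lambda>\Lambda$ is at most
$$\Pr(\Gamma_k>p\kappa^{1/4}/2)\le2^ke^{-p\kappa^{1/4}/4}.$$
Since $p=o(n)$ and $\kappa\to\infty$, these two bounds prove (16).

The sampler truncated at $\Lambda$ satisfies (A1)–(A4), with $c\le Cp/\sqrt n$. By the norm bound in Theorem 2, there is a $K\le C(1+p^2/n)\le Cp$ such that this sampler is within $1/8$ of its target after $K$ steps, from any initial density bounded by $3$.

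The truncated sampler can be run by repeating the draw of $\lambda$ until $\lambda\le\Lambda$. We may therefore couple the two samplers until the untruncated one first has $\lambda>\Lambda$. From $\pi_0\le2\pi$, this happens by time $K$ with probability at most $2(K+1)\pi(\lambda>\Lambda)$, which is $o(1)$ by (16). The two targets are also at total variation distance $o(1)$. Hence $t_{\rm mix}\le K$ for large $n$. ∎

## Appendix E: Proof of Theorem 3

By Lemma 3, $\|P\|^2\le\rho^2+\Theta$. It suffices to show that both terms vanish for each sampler, since $\|P\|\to0$ implies $\tau\to1$.

**The collapsed sampler.** Take $Y=\beta$ in Lemma 3. Then $E_3$ draws $(s,\omega)$ given $\beta$, and the new $\omega$ is discarded in the next step. The value of $\rho$ is unchanged. For bounded $F(\beta)$,
$$\frac d{ds}E(F\mid s)=\operatorname{Cov}(F,r+\psi\mid s).$$
Cauchy–Schwarz, (11) and (14) give $\Theta\le\mathcal C(J)=O(p/n)$.

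**The SMN sampler.** A standard normal variable is the product of independent $\chi_3$ and $\text{Uniform}(-1,1)$ variables. The mixing distribution of a uniform scale mixture is determined by its density. We may therefore construct both representations together, taking $u_j^{1/\alpha}$ to be $v_j^{1/2}$ times an independent $\chi_3$ variable. Then $v$ and $\beta$ are conditionally independent given $(s,\lambda,u)$, under the prior and hence under the posterior. So the value of $\rho$ for $(\lambda,v)$ is at most its value for $(\lambda,u)$, which tends to zero.

Now take $Y=(\beta,\lambda,v)$, and put $w=\sum_j\phi_j^2/v_j$. The derivative in $s$ of the joint log-density is $-N+r+w$. As above, $\Theta\le\mathcal C\{\operatorname{Var}(r+w\mid s)\}$.

The function $e^{-G(S)}$ is a mixture of the functions $e^{-w/2}$, with weights that do not depend on $s$. Differentiating its logarithm twice in $s$ gives
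$$E(w\mid\beta,s)=\psi,\qquad\operatorname{Var}(w\mid\beta,s)=2\psi-\alpha S\psi'\le2\psi.$$
Therefore
$$\operatorname{Var}(r+w\mid s)\le J+2t\le o(n)+o(1)|D|,$$
and (14) gives $\Theta\to0$.

For the untruncated prior, the coupling in Appendix D applies to the SMN sampler with $K=1$. ∎

## References

Bauerschmidt R and Bodineau T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276:2582–2588, 2019.

Brascamp HJ and Lieb EH. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

Cui J and Qin Q. Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041, 2025.

Frank I and Friedman JH. A statistical view of some chemometrics regression tools. *Technometrics*, 35:109–135, 1993.

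Khare K and Hobert JP. Geometric ergodicity of the Bayesian lasso. *Electronic Journal of Statistics*, 7:2150–2163, 2013.

Lee H and Zhang K. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999, 2024.

Liu JS, Wong WH, and Kong A. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81:27–40, 1994.

Mallick H and Yi N. A new Bayesian lasso. *Statistics and Its Interface*, 7:571–582, 2014.

Mallick H and Yi N. Bayesian bridge regression. *Journal of Applied Statistics*, 45:988–1008, 2018.

Neal RM. Slice sampling. *Annals of Statistics*, 31:705–767, 2003.

Nishimura A and Suchard MA. Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model posteriors with guaranteed convergence rates. arXiv:1911.02160, 2019.

Papaspiliopoulos O, Roberts GO, and Sköld M. A general framework for the parametrization of hierarchical models. *Statistical Science*, 22:59–73, 2007.

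Polson NG, Scott JG, and Windle J. The Bayesian bridge. *Journal of the Royal Statistical Society, Series B*, 76:713–733, 2014.

Rajaratnam B and Sparks D. MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947, 2015.

West M. On scale mixtures of normal distributions. *Biometrika*, 74:646–648, 1987.

Witsenhausen HS. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113, 1975.
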